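# A rate of convergence free of the data for a transformed random-walk Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson and Geyer (2010) gave a variable transformation after which a random-walk Metropolis algorithm for a multinomial logit posterior with a conjugate prior is geometrically ergodic. We ask whether the rate of convergence can be made independent of the data. For a single multinomial with sample size $n$ and $m\ge3$ regression parameters, every fixed diffeomorphism of $\mathbb R^m$ onto itself leaves the spectral gap at most $n^{-1+\varepsilon}$ for some data set, for infinitely many $n$. This holds even if a radially nonincreasing proposal density is tuned to the data, and the untransformed algorithm attains the same exponent. We then construct an explicit diffeomorphism that depends on the model matrix and the sample sizes, but not on the individual counts. With one fixed normal proposal, it gives a spectral gap bounded below by a constant depending only on the model, for all sample sizes and all data with a proper posterior, under a flat or conjugate prior. An example shows that affine transformations with normal proposals cannot do this, even when chosen after seeing the data.

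## 1 Introduction

A Markov chain Monte Carlo estimate is only as accurate as the mixing of the chain allows. Geometric ergodicity of a reversible chain gives a central limit theorem for every square-integrable function, but it puts no bound on the asymptotic variance. That bound comes from the spectral gap. When one sampler is used for many data sets, the gap should be bounded below over all of them.

Johnson and Geyer (2010) replace the regression parameter $\beta\in\mathbb R^m$ of a multinomial logit model by $\gamma=h(\beta)$, where $h$ is a fixed diffeomorphism of $\mathbb R^m$ onto itself. They prove that a random-walk Metropolis algorithm for $\gamma$ is geometrically ergodic whenever all counts are positive. Johnson and Geyer (2012) obtain the same conclusion with isotropic maps. Neither paper bounds the rate. We prove three things about it, for flat or conjugate priors.

1. For a single multinomial with $m\ge3$ and radially nonincreasing proposals, no fixed $h$ improves the exponent of $n$ in the worst-case gap. Every fixed $h$ has worst-case gap at most $n^{-1+\varepsilon}$ for infinitely many $n$ (Theorem 8). The identity achieves order $1/(n\log^2n)$ when all counts are at least one (Theorem 9).
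2. If $h$ may depend on the model and the sample sizes, the dependence on the data can be removed entirely (Theorem 7). This holds for any number of multinomial observations, so it includes logistic regression.
3. For one model with two parameters, no affine transformation with a normal proposal has a gap bounded below, even if it depends on all of the data (Theorem 10).

The closest quantitative results known to us are the following. Johndrow, Smith, Pillai and Dunson (2019) obtain a gap of order at least $(\log n)^{-3}$ for a one-parameter logit model with one success in $n$ trials and a normal prior. Secchi and Zanella (2025) obtain bounds free of the sample size for one-dimensional log-concave updates with proposal variance matched to the target. The explicit bounds of Andrieu, Lee, Power and Wang (2024) for strongly log-concave targets, and the study of linear preconditioning by Hird and Livingstone (2023), use a condition number that is infinite for our posteriors. Transport maps (Parno and Marzouk, 2018) are fitted to each target separately, whereas our map is written down before the counts are seen.

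Section 2 collects the earlier results on spectral gaps that we use. Section 3 defines the transformation and proves the uniform bound. Section 4 proves the limits on fixed and on affine transformations.

## 2 Spectral Gap Conditions

Let $P$ be the random-walk Metropolis kernel for a density $\pi$ on $\mathbb R^m$ with symmetric proposal density $q$. We also write $\pi$ for the corresponding probability measure. The *spectral gap* is

$$\operatorname{Gap}(\pi,q)=\inf_f\frac{\frac12\iint\min\{\pi(x),\pi(x')\}\,q(x-x')\,(f(x)-f(x'))^2\,dx\,dx'}{\operatorname{Var}_\pi f},\tag{1}$$

where the infimum is over nonconstant $f\in L^2(\pi)$. By the spectral theorem, the supremum over $f$ of the asymptotic variance divided by $\operatorname{Var}_\pi f$ is $2/\operatorname{Gap}-1$. For normal proposals $P$ is a nonnegative operator (Baxendale, 2005). A positive gap then gives geometric ergodicity, with $L^2$ rate $1-\operatorname{Gap}$ (Roberts and Rosenthal, 1997).

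Say that $\pi$ has *isoperimetric constant* $\eta$ if

$$\pi(S_3)\ge\eta\delta\,\pi(S_1)\pi(S_2)\tag{2}$$

for every Borel partition $S_1,S_2,S_3$ of $\mathbb R^m$ with $S_1$ and $S_2$ at distance at least $\delta>0$. The following is a version of Theorem 18 of Andrieu et al. (2024). We repeat the argument to fix the constant.

**Theorem 1.** *Let $\pi$ be positive with isoperimetric constant $\eta$, and let $q$ be the $N(0,\sigma^2I)$ density with $\eta\sigma\le1$. If the acceptance probability is at least $1/5$ from every state, then $\operatorname{Gap}(\pi,q)\ge10^{-6}\eta^2\sigma^2$.*

*Proof.* Let $|x-x'|\le\sigma/5$ and $\pi(x)\ge\pi(x')$. The two proposal distributions are within $1/10$ in total variation. Any proposed point is at least as likely to be accepted from $x'$ as from $x$. So $P(x,\cdot)$ and $P(x',\cdot)$ have common mass at least $1/10$.

For a Borel set $A$, put
$$S_1=\{x\in A:P(x,A^c)<1/20\},\qquad S_2=\{x\in A^c:P(x,A)<1/20\},$$
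and let $S_3$ be the rest. Then $S_1$ and $S_2$ are at distance at least $\sigma/5$, so
$$\pi(A)\pi(A^c)\le\pi(S_1)\pi(S_2)+\pi(S_3)\le 6\pi(S_3)/(\eta\sigma).$$
By reversibility,
$$\int_AP(x,A^c)\,\pi(dx)\ge\frac{\pi(S_3)}{40}\ge\frac{\eta\sigma}{240}\,\pi(A)\pi(A^c).$$
The Cheeger inequality of Lawler and Sokal (1988) now gives $\operatorname{Gap}\ge(\eta\sigma/240)^2/8$. □

We also use the localization lemma of Lovász and Simonovits (1993).

**Theorem 2.** *Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^m$ with positive integrals. Then there are $x_0,v\in\mathbb R^m$ and an affine function $l:[0,1]\to[0,\infty)$ such that $\int_0^1l(t)^{m-1}f_i(x_0+tv)\,dt>0$ for $i=1,2$.*

The next result is due to Kannan, Lovász and Simonovits (1995) for convex bodies. For general log-concave densities see Bobkov (1999).

**Theorem 3.** *A log-concave density $\pi$ has isoperimetric constant $c/\mathrm E_\pi|x|$, where $c>0$ is universal.*

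## 3 A Transformation with a Uniform Rate

### 3.1 The Model

Let $M$ be a $k\times m$ model matrix with rows $M_j$. The cells $1,\dots,k$ are divided into groups, one for each multinomial observation. Each group has between $2$ and $\kappa$ cells. For a cell $j$ in group $G$, put
$$p_j(\beta)=\frac{e^{M_j\beta}}{\sum_{l\in G}e^{M_l\beta}}.$$

Let $y_j\ge0$ be the observed count plus the prior count in cell $j$. It need not be an integer. Assume that each sample size $n_G=\sum_{j\in G}y_j$ is at least $1$. The posterior density is

$$\pi_\beta(\beta)\propto\prod_jp_j(\beta)^{y_j}=e^{-U(\beta)}.\tag{3}$$

Johnson and Geyer (2010) treat the case of one group.

Let $e=\{i,j\}$, $i<j$, range over the pairs of cells lying in a common group, and let $K$ be the number of such pairs. Write $n_e$ for the sample size of that group, and put
$$d_e=(M_i-M_j)^T,\qquad u_e(\beta)=n_e\,p_i(\beta)p_j(\beta).$$
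Then

$$\nabla^2U=\sum_eu_e\,d_ed_e^T.\tag{4}$$

Let $D$ be the $K\times m$ matrix with rows $d_e^T$. Throughout we assume that the model is identifiable, meaning that $D$ has rank $m$. After a linear change of variable that depends only on the model, we may assume $D^TD=I$. Define

$$\chi=\max_B\|DD_B^{-1}\|,\tag{5}$$

where $D_B$ ranges over the nonsingular $m\times m$ submatrices of $D$ and $\|\cdot\|$ is the operator norm. The number $\chi\ge1$ is unchanged by linear changes of variable.

### 3.2 Variable Transformation

Let $\mu_G(\beta)=\sum_{j\in G}p_j(\beta)M_j^T$. Let $\omega$ be Lebesgue measure on $(0,1/2)$ plus a unit mass at $1/2$. For the vector $n$ of sample sizes, define

$$h_n(\beta)=\sum_G\int n_G^{\,s}\,\frac{\mu_G(s\beta)-\mu_G(0)}{s}\,\omega(ds).\tag{6}$$

The integrand extends smoothly to $s=0$, so $h_n$ is smooth. Its Jacobian matrix is

$$J=D^TWD,\qquad W=\operatorname{diag}(w_e),\qquad w_e(\beta)=\int n_e^{\,s}\,p_i(s\beta)p_j(s\beta)\,\omega(ds).\tag{7}$$

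We have $p_i(s\beta)=p_i(\beta)^s/\sum_{l\in G}p_l(\beta)^s$, and the denominator lies in $[1,\kappa]$. So the integrand in (7) lies between $\kappa^{-2}u_e^s$ and $u_e^s$. Hence

$$\kappa^{-2}\psi(u_e)\le w_e\le\psi(u_e),\qquad\text{where }\ \psi(u)=\int u^s\,\omega(ds).\tag{8}$$

The reason for this choice is as follows. One would like $J^TJ=\nabla^2U$, but exact variance stabilization is impossible even for the trinomial (Holland, 1973). Halving $\beta$ replaces the weights $u_e$ in (4) by roughly $\sqrt{u_e}$, and Lemma 1 shows that this is within constant factors of taking a matrix square root. When $u_e$ is small, the values of $s$ near zero supply a larger weight, of order $1/\log(1/u_e)$. This plays the part of the reciprocal distance to a face in the Dikin walk (Kannan and Narayanan, 2012).

### 3.3 Supporting Lemmas

The first lemma is due to Dikin (1974), Stewart (1989) and Todd (1990). The proof follows Ben-Tal and Teboulle (1990).

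**Lemma 1.** *For every positive diagonal matrix $W$, the matrix $J=D^TWD$ satisfies*

$$\|J^{-1}D^TW\|=\|WDJ^{-1}\|\le\chi.\tag{9}$$

*Proof.* By Cramer's rule and the Cauchy–Binet formula, for every $z\in\mathbb R^K$,
$$J^{-1}D^TWz=\frac{\sum_B(\det D_B)^2(\prod_{e\in B}w_e)\,D_B^{-1}z_B}{\sum_B(\det D_B)^2\prod_{e\in B}w_e}.$$
This is a convex combination of the vectors $D_B^{-1}z_B$. Each has norm at most $\chi|z|$, because $D^TD=I$. □

Write $\ell(u)=1+\max\{0,\log(1/u)\}$.

**Lemma 2.** *For all $u>0$,*

$$\psi(u)\ge\max\{\sqrt u,\ 1/\ell(u)\},\tag{10}$$

$$\ell(u)\int s\,u^s\,\omega(ds)\le3\psi(u),\tag{11}$$

$$u\,\big(\cosh(9/\psi(u))-1\big)\ge9/2.\tag{12}$$

*Proof.* For every $u$ we have $\psi(u)\ge\sqrt u$ and $\int su^s\,\omega(ds)\le\psi(u)/2$. If $u\ge1$, then $\ell(u)=1$ and $\psi(u)\le\frac32\sqrt u$. All three claims follow in this case, the last from $\cosh x-1\ge x^2/2$.

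Now let $u=e^{-x}$ with $x>0$. Then
$$e^{-x/2}\le\psi\le\tfrac32,\qquad x\psi=1+(x-1)e^{-x/2}\le\tfrac32.$$
Therefore $1\le(1+x)\psi\le3$, which gives (10). It also gives $9/\psi\ge3+x$, so the left side of (12) is at least $e^3/2-1$.

For (11), integration by parts gives
$$x\int_0^{1/2}se^{-xs}\,ds\le\int_0^{1/2}e^{-xs}\,ds\le\psi.$$
Since $x(1+x)e^{-x/2}\le3$, the atom of $\omega$ contributes $\frac x2e^{-x/2}\le\frac32\psi$ to $x\int su^s\,\omega(ds)$. Thus the left side of (11) is at most $(\frac12+1+\frac32)\psi$. □

For a direction $v$ at the point $\beta$, put

$$r(\beta,v)=\max_ew_e(\beta)\,|d_e^Tv|.\tag{13}$$

**Lemma 3.** *The derivative of $w_e$ in the direction $v$ satisfies $|\partial_vw_e|\le7\kappa^4\,r(\beta,v)\,w_e$.*

*Proof.* Write $r=r(\beta,v)$ and $p_l=p_l(\beta)$. Let $e=\{i,j\}$ lie in group $G$. For $l\in G$ with $l\ne i$, (8) and (10) give
$$|(M_i-M_l)v|\le\kappa^2r\,\ell(n_Gp_ip_l)\le\kappa^2r\,\big(\ell(u_e)+\log(1/p_l)\big),$$
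where the second step uses $u_e\le n_Gp_i$. Since $p_l(s\beta)\le p_l^s$,
$$s\sum_{l\in G}p_l(s\beta)\log\frac1{p_l}\le\sum_{l\in G}p_l(s\beta)\log\frac1{p_l(s\beta)}\le\log\kappa.$$
The derivative of $\beta\mapsto\log p_i(s\beta)$ in the direction $v$ is $s\sum_{l\in G}p_l(s\beta)(M_i-M_l)v$. Its absolute value is therefore at most $\kappa^2r\,(s\ell(u_e)+\log\kappa)$. The same bound holds with $j$ in place of $i$.

Differentiating (7), and using (11) and then (8), we get
$$|\partial_vw_e|\le2\kappa^2r\,\big(3\psi(u_e)+w_e\log\kappa\big)\le2\kappa^2r\,(3\kappa^2+\log\kappa)\,w_e\le7\kappa^4r\,w_e.\qquad\square$$

### 3.4 Properties of the Transformed Density

**Theorem 4.** *The map $h_n$ is a smooth diffeomorphism of $\mathbb R^m$ onto $\mathbb R^m$.*

*Proof.* The matrix $J$ is symmetric and positive definite, so $h_n=\nabla\Psi$ for a strictly convex $\Psi$. The function $\ell(u_e(\beta))$ grows at most linearly in $|\beta|$. By (8) and (10), there is a $c>0$ with $J(\beta)\succeq c(1+|\beta|)^{-1}I$. Integrating along rays gives
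$$\frac{\beta^T}{|\beta|}\big(h_n(\beta)-h_n(0)\big)\ge c\log(1+|\beta|).$$
So for each $\gamma$ the function $\Psi(\beta)-\gamma^T\beta$ has exactly one critical point, its minimizer. Thus $h_n$ is a bijection. Its inverse is smooth by the inverse function theorem. □

In particular, $h_n$ meets conditions (6)–(8) of Johnson and Geyer (2010). For the rest of this section, assume that (3) is integrable and let $\pi_\gamma$ be the density of $\gamma=h_n(\beta)$. Put

$$L=7\kappa^4\chi^2,\qquad\sigma=\frac1{40\,m^{3/2}L}.\tag{14}$$

The next proof bounds second derivatives by first derivatives. Power (2026) uses bounds of this kind to control acceptance probabilities for steep targets.

**Theorem 5.** *The random-walk Metropolis algorithm for $\pi_\gamma$ with $N(0,\sigma^2I)$ proposals accepts with probability at least $1/5$ from every state.*

*Proof.* Up to an additive constant, $-\log\pi_\gamma$ equals $U_\gamma=(U+\log\det J)\circ h_n^{-1}$. Fix $\gamma$ and $z$, and let $\beta(t)=h_n^{-1}(\gamma+tz)$. Primes denote derivatives in $t$.

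We have $\beta'=J^{-1}z$, so Lemma 1 gives $r(\beta,\beta')\le\chi|z|$. By Lemma 3, $J'=D^TW\Lambda D$ for a diagonal matrix $\Lambda$ with $\|\Lambda\|\le7\kappa^4\chi|z|$. A second use of Lemma 1 gives

$$\|J^{-1}J'\|\le L|z|,\qquad|(\log\det J)'|\le mL|z|.\tag{15}$$

By (8) and (10), $u_e\le\kappa^4w_e^2$. So $\nabla^2U\preceq\kappa^4D^TW^2D$, and Lemma 1 gives
$$\|J^{-1}\nabla^2U\,J^{-1}\|\le\kappa^4\chi^2\le L.$$
Let $g(t)=J^{-1}\nabla U$, evaluated at $\beta(t)$. The derivative of $U(\beta(t))$ is $g(t)^Tz$, and
$$|g'|=|J^{-1}\nabla^2U\,J^{-1}z-J^{-1}J'g|\le L|z|(1+|g|).$$
Write $g_0=g(0)$ and suppose $L|z|\le1$. Gronwall's inequality gives $|g(t)-g_0|\le2tL|z|(1+|g_0|)$ for $0\le t\le1$. Together with (15), this yields

$$U_\gamma(\gamma+z)-U_\gamma(\gamma)\le g_0^Tz+L|z|^2(1+|g_0|)+mL|z|.\tag{16}$$

Let $Z\sim N(0,\sigma^2I)$. The event
$$g_0^TZ\le-\sigma|g_0|/2,\qquad|Z|^2\le20m\sigma^2$$
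has probability at least $0.3-0.05=1/4$. On this event $L|Z|^2\le\sigma/2$ and $mL|Z|\le\sqrt{20}/40$. So (16) applies, and its right side is at most $\sigma/2+\sqrt{20}/40<1/8$. The acceptance probability is therefore at least $e^{-1/8}/4>1/5$. □

**Theorem 6.** *The density $\pi_\gamma$ has isoperimetric constant $\eta=1/(27\sqrt K)$.*

*Proof.* We work in the variable $\beta$, where the density is log-concave. Consider a segment $\beta(t)=\beta_0+tv$, $0\le t\le1$, with $v\ne0$. Let $\rho(t)\propto l(t)^{m-1}\pi_\beta(\beta(t))$ be a probability density on $[0,1]$, where $l$ is affine and nonnegative. Let $H$ be its distribution function. We first show that

$$\rho(t)\ge\eta\,|J(\beta(t))v|\,\min\{H(t),1-H(t)\},\qquad0<t<1.\tag{17}$$

Fix $t$, write $\beta=\beta(t)$ and $r=r(\beta,v)$, and let $e$ attain the maximum in (13). Put
$$\varphi(x)=U(\beta+xv)-U(\beta)-x\,\nabla U(\beta)^Tv.$$
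This function is convex and nonnegative, and $\varphi(0)=0$. From (3),
$$\begin{aligned}\varphi(x)+\varphi(-x)&=\sum_Gn_G\log\sum_{i,j\in G}p_ip_j\cosh\big(x(M_i-M_j)v\big)\\&\ge\log\big(1+2u_e(\cosh(x\,d_e^Tv)-1)\big).\end{aligned}$$
The last step keeps only the contribution of the pair $e$, and uses $(1+a)^{n_e}\ge1+n_ea$ for $a\ge0$.

Put $s=9/r$. Then $s|d_e^Tv|=9/w_e\ge9/\psi(u_e)$, so (12) gives $\varphi(s)+\varphi(-s)\ge\log10>2$. Reversing the segment if necessary, assume $\varphi(s)\ge1$. By convexity, $\varphi(x)\ge x/s$ for $x\ge s$.

Since $l^{m-1}$ is log-concave, there is a real number $a$ such that
$$\rho(t+x)\le\rho(t)\,e^{-ax-\varphi(x)}\quad\text{for all }x.$$
If $|a|\ge1/(2s)$, the mass on one side of $t$ is at most $2s\rho(t)$. Otherwise the mass to the right of $t$ is at most
$$\rho(t)\Big(\int_0^se^{x/(2s)}\,dx+\int_s^\infty e^{-x/(2s)}\,dx\Big)\le3s\rho(t).$$
In both cases $\min\{H(t),1-H(t)\}\le27\rho(t)/r$. Since $|Jv|\le|WDv|\le\sqrt K\,r$, this proves (17).

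Now let $S_1,S_2,S_3$ partition $\mathbb R^m$, with $h_n(S_1)$ and $h_n(S_2)$ at distance at least $\delta$. We must prove (2) for these sets under $\pi_\beta$. By enlarging the two images to small neighborhoods and passing to the limit, we may assume that $S_1$ and $S_2$ are open.

Suppose (2) fails. Choose $0<c<\pi_\beta(S_1)$ with $\pi_\beta(S_3)<\eta\delta c\,\pi_\beta(S_2)$. Apply Theorem 2 to
$$f_1=\pi_\beta\cdot(1_{S_1}-c),\qquad f_2=\pi_\beta\cdot(\eta\delta c\,1_{S_2}-1_{S_3}).$$
We obtain a segment and a density $\rho$ as above. Identifying each $S_i$ with its preimage in $[0,1]$, we have

$$\rho(S_3)<\eta\delta\,\rho(S_1)\rho(S_2).\tag{18}$$

The segment meets both $S_1$ and $S_2$, so $v\ne0$.

Call an interval $(a,b)\subset S_3$ *separating* if one endpoint is in the closure of $S_1$ and the other is in the closure of $S_2$. Distinct separating intervals are disjoint. One of them lies between any point of $S_1$ and any point of $S_2$, so

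$$\rho(S_1)\rho(S_2)\le\sum_{(a,b)\text{ separating}}H(a)(1-H(b)).\tag{19}$$

For a separating interval, $\int_a^b|Jv|\,dt\ge\delta$. If its term in (19) is nonzero, then (17) shows that $\log(H/(1-H))$ increases by at least $\eta\delta$ across it. Hence
$$H(b)-H(a)=H(b)(1-H(a))-H(a)(1-H(b))\ge\eta\delta\,H(a)(1-H(b)).$$
Summing over the separating intervals and using (19) contradicts (18). □

### 3.5 Geometric Ergodicity at a Rate Free of the Data

**Theorem 7.** *Consider an identifiable model as in Section 3.1. Let $h_n$ be given by (6), and let $q$ be the $N(0,\sigma^2I)$ density with $\sigma$ given by (14). For all sample sizes $n_G\ge1$ and all counts $y_j\ge0$ for which (3) is integrable, the random-walk Metropolis algorithm for $\gamma=h_n(\beta)$ is geometrically ergodic, and*

$$\operatorname{Gap}(\pi_\gamma,q)\ge\frac{10^{-14}}{K\,m^3\,\kappa^8\,\chi^4}.\tag{20}$$

*Proof.* Theorems 5 and 6 verify the hypotheses of Theorem 1. Substituting the values of $\eta$ and $\sigma$ gives (20). □

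The bound holds however close the data come to making the posterior improper. For the saturated multinomial model and the Bradley–Terry model, $D$ is totally unimodular in the usual parametrization. The entries of $DD_B^{-1}$ are then $0$ or $\pm1$, so $\chi^2\le Km$, and (20) is inverse polynomial in the size of the model.

For other model matrices $\chi$ can be large, and we do not claim that the dependence on the model in (20) is optimal. The bound concerns the number of iterations. Each iteration evaluates $h_n^{-1}$, which is the strictly convex minimization in the proof of Theorem 4.

## 4 Limits on Other Transformations

In this section there is one group, with sample size $n$. The letters $c$ and $C$ denote positive constants that do not depend on the data and may change from line to line. A proposal density is *radially nonincreasing* if it is a nonincreasing function of the length of the step. Spherical normal and $t$ densities and uniform densities on balls are examples.

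### 4.1 Lemmas about Volumes and Posteriors

For $m\ge2$, put
$$\alpha=\min\{1,(m-1)/2\},\qquad\tau=\max\{1,(m-1)/2\},$$
so that $\alpha\tau=(m-1)/2$. The first lemma says that a density with a large gap cannot be both spread out and concentrated on a set of small volume.

**Lemma 4.** *Let $m\ge2$. Suppose $\operatorname{Gap}(\pi,q)\ge\lambda>0$ for a radially nonincreasing $q$. Let $0\le a<b$ satisfy $\pi(|\gamma|\le a)\ge1/4$ and $\pi(|\gamma|\ge b)\ge1/4$. Let $E$ be a Borel set with $\pi(E^c)\le\lambda/32$. Then*

$$(b-a)^m\le C\lambda^{-\tau}\operatorname{vol}\big(E\cap\{|\gamma|<b\}\big),\tag{21}$$

*where $C$ depends only on $m$.*

*Proof.* Put $\Delta=b-a$, $E'=E\cap\{|\gamma|<b\}$ and $V=\operatorname{vol}(E')$. Since $\lambda\le2$, we have $V>0$. Let $\nu$ be the image of Lebesgue measure on $E'$ under $\gamma\mapsto|\gamma|$. Define
$$T=\{t\in[a,b]:\nu((t-r,t+r))\le12Vr/\Delta\ \text{ for all }r>0\}.$$
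By the Hardy–Littlewood maximal inequality, $T$ has Lebesgue measure $|T|\ge\Delta/2$.

Use the test function $f(\gamma)=|T\cap[0,|\gamma|]|/|T|$. It takes values in $[0,1]$ and has Lipschitz constant at most $2/\Delta$. It equals $0$ for $|\gamma|\le a$ and $1$ for $|\gamma|\ge b$, so $\operatorname{Var}_\pi f\ge1/16$.

Write the numerator of (1) as an integral over $|x'|<|x|$. The integrand vanishes unless $|x'|<b$. Bound the minimum by $\pi(x')$ when $x'\notin E$, and by $\pi(x)$ otherwise. This gives

$$\frac\lambda{16}\le\frac\lambda{32}+\sup_x\int_{E'}q(x-x')(f(x)-f(x'))^2\,dx'.\tag{22}$$

The density $q$ is a mixture of uniform densities on centered balls. So it is enough to bound the last integral, uniformly in $r$, when $q$ is uniform on the open ball of radius $r$.

That integral is zero unless some $t\in T$ is within $r$ of $|x|$. In that case the ball of radius $r$ about $x$ meets $E'$ in volume at most $\nu((t-2r,t+2r))\le24Vr/\Delta$. With $\theta=r/\Delta$, the integral is therefore at most
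$$C\min\{1,\theta^2\}\,\min\Big\{1,\frac{V}{\Delta^m\theta^{m-1}}\Big\}\le C\Big(\frac V{\Delta^m}\Big)^{1/\tau}.$$
For $m=2$ the last step uses $\min\{1,\theta^2\}\le\theta$. For $m\ge3$ it uses $\min\{1,X\}\le X^{2/(m-1)}$. Substituting in (22) gives (21). □

We next construct sequences of posteriors that run off to infinity in thin tubes. By identifiability, the rows of $M$ span a polytope of dimension $m$. Fix a facet of it. Subtracting one row from all rows does not change the model. After doing so and making a linear change of variable, we may write $\beta=(x,t)\in\mathbb R^{m-1}\times\mathbb R$ and

$$M_j\beta=a_j^Tx-b_jt.\tag{23}$$

Here $b_j\ge0$, with equality exactly for the rows on the facet, and the smallest positive $b_j$ is $1$. The vectors $a_j$ with $b_j=0$ affinely span $\mathbb R^{m-1}$. Let $Q=[0,1]^{m-1}$.

**Lemma 5.** *Fix an integer $A\ge2$ and put $n_i=i^A$. For all large $i$ and each $x\in Q$ there are positive integer counts with sum $n_i$ whose posterior $\pi_{i,x}$ has the following properties, uniformly in $x$.*

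*(a) The total variation distance between $\pi_{i,x}$ and $\pi_{i+1,x}$ tends to $0$.*

*(b) The tube $E_{i,x}=\{(x',t):|x'-x|\le2n_i^{-1/2}\log n_i\}$ has probability at least $1-Cn_i^{-3/2}$.*

*(c) The probability of any fixed compact set tends to $0$.*

*Proof.* Put $t_i=(A-1)\log i$, so that $n_ie^{-t_i}=i$. Fix a cell $j_0$ with $b_{j_0}=0$. Take $y_j=\lceil n_ip_j(x,t_i)\rceil$ for $j\ne j_0$, and give the remainder to $j_0$. The remainder is positive for large $i$, because $p_{j_0}(x,t_i)$ is bounded away from zero.

For $z=(z',z_m)$, define
$$T_{i,x}(z)=(x+n_i^{-1/2}z',\ t_i+i^{-1/2}z_m),\qquad\Phi_{i,x}(z)=U(T_{i,x}(z))-U(x,t_i).$$
The gradient $\nabla U(x,t_i)=M^T(n_ip-y)$ is bounded, so $\nabla\Phi_{i,x}(0)=O(i^{-1/2})$.

The Hessian of $\Phi_{i,x}$ at $0$ is the covariance matrix of $(a_j,-e^{t_i/2}b_j)$ when $j$ has distribution $p(x,t_i)$. Its off-diagonal block is $O(e^{-t_i/2})$, and it converges uniformly on $Q$ to a block diagonal matrix $\Sigma(x)$. The first block is the covariance of $a_j$ under weights proportional to $e^{a_j^Tx}$ on the facet. The second block is
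$$\sum_{b_j=1}e^{a_j^Tx}\Big/\sum_{b_j=0}e^{a_j^Tx}.$$
Thus $\Sigma(x)$ is continuous and positive definite.

Moving from $0$ to $z$ changes each $p_j$ by a factor of at most $e^{C|z|/\sqrt i}$. By (4), the same is true of the Hessian as a quadratic form. Hence $\Phi_{i,x}(z)\to\frac12z^T\Sigma(x)z$, uniformly for $x\in Q$ and bounded $z$. Convexity then gives $\Phi_{i,x}(z)\ge|z|-C$ for all $z$ and all large $i$.

So the posterior density of $z$ is at most $Ce^{-|z|}$, and it converges in $L^1$ to the $N(0,\Sigma(x)^{-1})$ density, uniformly in $x$. This proves (b) and (c). Finally, $n_{i+1}/n_i\to1$ and $\sqrt i\,(t_{i+1}-t_i)\to0$. So the affine map $T_{i,x}^{-1}\circ T_{i+1,x}$ tends to the identity, which proves (a). □

### 4.2 Fixed Transformations

The next proof adapts the length–volume argument showing that $\mathbb R^m$ is not quasiconformally equivalent to a ball (Loewner, 1959; Väisälä, 1971). Lemma 4 takes the place of a bound on distortion.

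**Theorem 8.** *Consider any identifiable model with one group and $m\ge2$. Let $h$ be a $C^1$ diffeomorphism of $\mathbb R^m$ onto itself, and let $\varepsilon>0$. For infinitely many $n$ there are positive integer counts with sum $n$ such that the posterior density of $\gamma=h(\beta)$ satisfies*

$$\operatorname{Gap}(\pi_\gamma,q)\le\begin{cases}n^{-1/2+\varepsilon}&\text{if }m=2,\\ n^{-1+\varepsilon}&\text{if }m\ge3,\end{cases}\tag{24}$$

*for every radially nonincreasing proposal density $q$.*

*Proof.* Use the coordinates (23), absorbing the linear change of variable into $h$. Suppose the theorem is false. Choose an integer $A\ge2$ with $A\varepsilon\tau/m\ge2$, and take the posteriors of Lemma 5. Then for all large $i$ and every $x\in Q$, the transformed posterior has gap at least
$$\lambda_i=n_i^{-\alpha+\varepsilon}$$
for some radially nonincreasing proposal.

Choose $i_0$ so large that this holds for all $i\ge i_0$. By Lemma 5 we may also require, for $i\ge i_0$, that consecutive posteriors are within $1/4$ in total variation and that $\pi_{i,x}(E_{i,x}^c)\le\lambda_i/32$.

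Let $r_i(x)$ be the median of $|h(\beta)|$ under $\pi_{i,x}$. Preimages of compact sets under $h$ are compact, so Lemma 5(c) gives $r_i(x)\to\infty$. Only finitely many data sets have size $n_{i_0}$. So there is an $R>0$ with $r_{i_0}(x)\le R$ for all $x\in Q$.

Intersect $[R,2R]$ with the interval between $r_i(x)$ and $r_{i+1}(x)$, and let $\Delta_i(x)$ be the length of the intersection. These intersections cover $[R,2R]$, so

$$\sum_{i\ge i_0}\Delta_i(x)\ge R\qquad\text{for every }x\in Q.\tag{25}$$

Under $\pi_{i,x}$, the variable $|h(\beta)|$ has probability at least $1/4$ on each side of each of these two medians. So whenever $\Delta_i(x)>0$, Lemma 4 applies to the intersection, with $E=h(E_{i,x})$. It gives
$$\Delta_i(x)^m\le C\lambda_i^{-\tau}V_i(x),\qquad V_i(x)=\operatorname{vol}\big(h(E_{i,x})\cap\{|\gamma|<2R\}\big).$$

A given $\gamma$ belongs to $h(E_{i,x})$ only for $x$ in a ball of radius $2n_i^{-1/2}\log n_i$. By Fubini's theorem,
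$$\int_QV_i(x)\,dx\le CR^m\,n_i^{-(m-1)/2}(\log n_i)^{m-1}.$$
Integrate (25) over $Q$, apply Jensen's inequality, and use $\alpha\tau=(m-1)/2$. After dividing by $R$, we obtain
$$1\le C\sum_{i\ge i_0}n_i^{-\varepsilon\tau/m}(\log n_i)^{(m-1)/m},$$
where $C$ depends only on $m$. The series converges by the choice of $A$. Taking $i_0$ large gives a contradiction. □

Theorem 8 covers the transformation of Johnson and Geyer (2010), and those of Johnson and Geyer (2012) when their tuning constants are held fixed. It also shows that the dependence of (6) on $n$ cannot be removed when $m\ge2$.

For $m\ge3$ the exponent in (24) is sharp, as the next theorem shows. We have not proved sharpness for $m=2$.

**Theorem 9.** *For an identifiable model with one group there are constants $c_1,c_2>0$ such that, whenever all counts are at least $1$, the $N(0,c_1n^{-1}I)$ proposal density $q$ gives*
$$\operatorname{Gap}(\pi_\beta,q)\ge\frac{c_2}{n\log^2n}.$$

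*Proof.* By (4), $U(\beta+z)-U(\beta)\le\nabla U(\beta)^Tz+Cn|z|^2$. The linear term is nonpositive with probability at least $1/2$. So for small $c_1$ the acceptance probability is at least $1/5$ everywhere. By Theorems 1 and 3, it remains to prove $\mathrm E|\beta|\le C\log n$.

Identify a facet $F$ with the set of cells whose rows lie on it, and put
$$R_F=\sum_{j\notin F}p_j\Big/\sum_{j\in F}p_j.$$
Use the coordinates (23) for $F$, and let $b_*=\max_jb_j$. For fixed $x$, the function $\log(1/R_F)$ increases in $t$ at a rate between $1$ and $b_*$. Also
$$\frac{\partial U}{\partial t}=\sum_jy_jb_j-n\sum_jp_jb_j\ge1-nb_*R_F.$$
Let $t_0(x)$ solve $R_F=1/(2nb_*)$. Beyond $t_0(x)$, the conditional density of $t$ has logarithmic derivative at most $-1/2$. Hence $\mathrm E(t-t_0(x))_+\le2$, and

$$\mathrm E\big(\log(1/R_F)\big)_+\le\log(2nb_*)+2b_*.\tag{26}$$

Return to the original coordinates. For a unit vector $v$, the rows maximizing $M_jv$ all lie on some facet. So the continuous function
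$$v\mapsto\max_F\Big(\max_jM_jv-\max_{j\notin F}M_jv\Big)$$
is positive on the unit sphere, and is bounded below there by some $c>0$. Thus every $\beta$ has a facet with $R_F\le ke^{-c|\beta|}$. It follows that
$$c|\beta|\le\log k+\sum_F\big(\log(1/R_F)\big)_+.$$
Taking expectations and using (26) finishes the proof. □

### 4.3 Affine Transformations Chosen from the Data

A common practice is to shape a normal proposal using an estimate of the posterior covariance. The following example shows that no such choice gives the conclusion of Theorem 7.

**Theorem 10.** *Let $M$ have rows $(0,0)$, $(1,0)$, $(2,1)$, $(2,-1)$. Let $y=(N^2-N-2,\,N,\,1,\,1)$, so that $n=N^2$. For all large integers $N$, every invertible affine transformation of $\beta$ and every centered normal proposal density give a spectral gap less than $n^{-1/20}$.*

*Proof.* Such an algorithm is equivalent to one for $\beta$ with a centered normal increment $(Z_1,Z_2)$. Let $\sigma_1,\sigma_2$ be the standard deviations of $Z_1,Z_2$, and suppose the gap $\lambda$ is at least $N^{-1/10}$. Here
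$$U(\beta)=n\log\big(1+e^{\beta_1}+2e^{2\beta_1}\cosh\beta_2\big)-(N+4)\beta_1.$$
Write $\beta_1=-\log N+z/\sqrt N$. Taylor expansion gives
$$U(\beta)-U(-\log N,0)\to z^2/2+2(\cosh\beta_2-1),$$
uniformly for bounded $(z,\beta_2)$. By convexity, the left side is at least $|z|+|\beta_2|-C$ for all large $N$. So $\operatorname{Var}\beta_2$ has a positive limit. Taking $f=\beta_2$ in (1) gives $\lambda\le C\sigma_2^2$.

The acceptance probability is continuous in the current state. Taking indicators of small balls in (1) shows that $\lambda$ is at most the acceptance probability at every state. At $(-\log N,0)$ this gives
$$\lambda\le C\,\mathrm Ee^{-\sqrt N|Z_1|}\le C/(\sqrt N\sigma_1).$$
Therefore

$$\sigma_1\le CN^{-2/5},\qquad\sigma_2\ge cN^{-1/20}.\tag{27}$$

Now consider the state $\beta=0$. Since $|\partial U/\partial\beta_1|\le2n$,
$$U(Z_1,Z_2)-U(0,0)\ge2n\big(\log\cosh(Z_2/2)-|Z_1|\big).$$
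Put $\delta=N^{-1/6}$, and note that $\log\cosh(\delta/2)\ge\delta^2/10$. The acceptance probability at $0$ is at most
$$\Pr(|Z_2|\le\delta)+\Pr(|Z_1|\ge\delta^2/20)+e^{-n\delta^2/10}.$$
By (27), the first term is at most $CN^{-7/60}$, and the other two decay faster than any power of $N$. This contradicts $\lambda\ge N^{-1/10}$ for large $N$. □

For the same model and the same data, the transformation (6) has a gap bounded below independently of $N$, by Theorem 7.

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *The Annals of Applied Probability*. **34**, 4022–4071.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *The Annals of Applied Probability*. **15**, 700–738.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*. **139**, 165–170.

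Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *The Annals of Probability*. **27**, 1903–1921.

Dikin, I. I. (1974). On the speed of an iterative process. *Upravlyaemye Sistemy*. **12**, 54–60.

Hird, M. and Livingstone, S. (2023). Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898.

Holland, P. W. (1973). Covariance stabilizing transformations. *The Annals of Statistics*. **1**, 84–92.

Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *Journal of the American Statistical Association*. **114**, 1394–1403.

Johnson, L. and Geyer, C. J. (2010). Geometric ergodicity of a random-walk Metropolis algorithm for a transformed density. Technical Report 680, School of Statistics, University of Minnesota.

Johnson, L. T. and Geyer, C. J. (2012). Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. *The Annals of Statistics*. **40**, 3050–3076.

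Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*. **13**, 541–559.

Kannan, R. and Narayanan, H. (2012). Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research*. **37**, 1–20.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the American Mathematical Society*. **309**, 557–580.

Loewner, C. (1959). On the conformal capacity in space. *Journal of Mathematics and Mechanics*. **8**, 411–414.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*. **4**, 359–412.

Parno, M. D. and Marzouk, Y. M. (2018). Transport map accelerated Markov chain Monte Carlo. *SIAM/ASA Journal on Uncertainty Quantification*. **6**, 645–682.

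Power, S. (2026). Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability*. **2**, 13–25.

Secchi, C. and Zanella, G. (2025). Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*. **112**, 189–193.

Todd, M. J. (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*. **38**, 1006–1018.

Väisälä, J. (1971). *Lectures on n-Dimensional Quasiconformal Mappings*. Lecture Notes in Mathematics 229. Berlin: Springer-Verlag.
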